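# A Rank Criterion for the Existence of Fixed-Parameter Splitting Methods in Difference-of-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent on the difference of Moreau envelopes finds stationary points of a level-bounded difference-of-convex (DC) function $f-g$, with parameters that require no knowledge of $f$ or $g$. We determine when a method with this property exists for several nonsmooth convex terms coupled by a matrix $A$ with nonzero rows. We consider all iterations built from proximal steps, gradient steps on a smooth term, and linear combinations. Their scalar parameters may depend on $A$, but not on the functions, the dimension or the iteration counter. Any finite memory and any finite number of evaluations per iteration are allowed. We ask that, from every start and on every level-bounded problem, the iterates be bounded and the outputs have a stationary cluster point. When a concave term is present, such a method exists if and only if $A$ has full row rank. In particular, none exists for $f_1+f_2-g$, even under the Polyak-Łojasiewicz-Kurdyka exponent $1/2$. Every method that succeeds whenever $f_2=0$ diverges exponentially on a planar problem with quadratic terms and a strongly convex objective. Parameters that follow a prescribed schedule overcome the obstruction, but only by giving up exponential escape from strict saddle points.

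**Keywords** Difference-of-convex problems · Difference-of-Moreau-envelope smoothing · Proximal splitting · Polyak-Łojasiewicz-Kurdyka exponent · Impossibility theorem

**Mathematics Subject Classification** 90C26 · 65K05 · 49M27 · 68Q25

## 1 Introduction

Many sparse recovery models minimize a difference $F=f-g$ of convex functions. The difference-of-Moreau-envelope (DME) smoothing [10] replaces $F$ by the Lipschitz differentiable function $F_\lambda:=e_\lambda f-e_\lambda g$. Gradient descent on $F_\lambda$ reads

$$s^{t+1}=s^t+\tau\big(\operatorname{prox}_{\lambda f}(s^t)-\operatorname{prox}_{\lambda g}(s^t)\big);\tag{1}$$

see [16, 20]. Recently, Sun [17] related the Polyak-Łojasiewicz-Kurdyka (PLK) exponents of $F$ and $F_\lambda$ and deduced convergence rates for (1) and for a variant with an additional smooth term.

An attractive feature of (1) is that it needs no tuning: any $\lambda>0$ and $\tau\in(0,2)$ will do. Its drawback is that it needs the proximal mapping of the whole nonsmooth convex part. This mapping is usually unavailable when that part is a sum, such as a robust loss plus a sparsity term. We therefore consider

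$$\min_{x\in\mathbb R^{k\times n}}F(x):=h(x)+\sum_{i=1}^p f_i(a_ix)-\sum_{j=1}^q g_j(x).\tag{2}$$

Here $x$ consists of $k$ blocks in $\mathbb R^n$, and $a_1,\dots,a_p$ are the rows, all nonzero, of a matrix $A\in\mathbb R^{p\times k}$. The functions $h,f_i,g_j$ are real-valued and convex, and $\nabla h$ is $1$-Lipschitz. The choice $A=(1)$ gives the structure studied in [17], and $A=(1,1)^T$ includes the problem $f_1+f_2-g$. We ask for which $A$ there is an analogue of (1) that treats every term separately.

For convex problems, that is, for $q=0$, primal-dual methods work for every $A$ [8]. The nonconvex theory is more restrictive. Convergence proofs for the alternating direction method of multipliers (ADMM) assume that $A$ is surjective [7, 12], or impose smoothness and range conditions [22]. Those for Douglas-Rachford splitting tie the stepsize to the smoothness constant of one term [21]. The smoothed method of [23] has parameters that depend on an error bound constant. Atenas and Solodov [1] dispense with smoothness by letting the stepsizes vanish, and Tao [18] shows that variable smoothing need not give convergence of the whole sequence.

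Counterexamples such as those in [21, 22] concern particular algorithms. They leave open whether momentum, auxiliary variables or an inner loop of fixed length could remove the restrictions. Impossibility theorems for whole classes of methods were proved by Ryu [15] and by Malitsky and Tam [14]. They concern monotone problems with one evaluation of each resolvent per iteration, and additional memory overcomes them.

We show that in the nonconvex case neither memory nor repeated evaluations help. Call a method a *fixed splitting* if each iteration performs the same finite list of proximal steps, gradient steps on $h$ and scalar linear combinations, whatever the functions and the dimension $n$ (Definition 2.1). Our results are the following.

- For $q\ge1$, some fixed splitting solves all level-bounded instances of (2) from every start if and only if $A$ has full row rank (Theorem 4.1). Here "solves" asks only for bounded iterates and one stationary cluster point. For this class of methods, the surjectivity assumption of [7, 12] is therefore necessary.
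- A fixed splitting that solves the instances with a single term $f_1$ must be exponentially repelled from certain strict saddle points (Theorem 4.2). If $a_1$ depends linearly on the other rows, it then diverges exponentially on a strongly convex quadratic instance with $n=2$ (Theorem 4.3). All objectives involved have PLK exponent $1/2$, and the concave term can be a known quadratic of arbitrarily small curvature.
- A prescribed, non-periodic schedule finds stationary points for every $A$ (Proposition 5.1). However, for dependent rows, a scheduled method that stays bounded on strongly convex quadratic instances with $L$-smooth terms leaves a certain saddle at an exponential rate of at most $O(L^{-1/2})$ per evaluation (Theorem 5.1).

The main step is Theorem 4.2. Its proof writes the method as a linear system in feedback with its oracle, as in [11], and builds counterexamples by convex interpolation, as in [9, 19]. It also uses a separation argument of the kind known from diagonal stability theory [3]. Theorem 4.3 uses two nearly parallel lines, the classical slow example for Douglas-Rachford splitting [4].

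Section 2 contains the definitions. Section 3 treats the solvable cases, Section 4 proves the rank criterion, and Section 5 deals with varying parameters.

## 2 Notation and preliminaries

Spaces of matrices carry the Frobenius inner product, and vectors of $\mathbb R^n$ are written as rows. Coefficient matrices such as $A$ act by left multiplication and are measured in the operator norm. For a proper closed convex function $\phi$, we write $\phi^*$ for its conjugate. The minimal value and the minimizer of $\phi+\frac1{2\lambda}\|\cdot-s\|^2$ are $e_\lambda\phi(s)$ and $\operatorname{prox}_{\lambda\phi}(s)$.

A convex function is *locally polyhedral* if it is a maximum of finitely many affine functions on each bounded set. A continuous function $F$ has *PLK exponent* $1/2$ if each point $\bar x$ has a neighborhood on which $\operatorname{dist}^2(0,\partial F(x))\ge c\,(F(x)-F(\bar x))$ for some $c>0$, where $\partial F$ is the limiting subdifferential.

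We call the pair $(A,q)$ a *model*. An *instance* is a choice of $n$ and of the functions in (2). Put $f:=h+\sum_if_i(a_i\,\cdot)$ and $g:=\sum_jg_j$. A point $x$ is *stationary* if $\partial f(x)\cap\partial g(x)\neq\emptyset$.

**Definition 2.1** (Fixed splitting) A fixed splitting for $(A,q)$ has a state $z^t\in\mathbb R^{d\times n}$. It computes an output $x^t\in\mathbb R^{k\times n}$ and the next state $z^{t+1}$ from the rows of $z^t$ by a finite list of instructions of two kinds:

(i) form a scalar linear combination of available vectors;

(ii) apply $\nabla h$, $\operatorname{prox}_{\lambda h}$, $\operatorname{prox}_{\lambda f_i}$ or $\operatorname{prox}_{\lambda g_j}$ to available vectors, where each instruction has its own $\lambda>0$.

The number $d$, the list and its scalars are the same for all iterations and all instances.

**Definition 2.2** A fixed splitting *solves* an instance if, for every $z^0$, the sequence $\{z^t\}$ is bounded and $\{x^t\}$ has a stationary cluster point. It solves the model if it solves every instance with level-bounded $F$.

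**Remark 2.1** By Moreau's identity, proximal mappings of conjugates are available. Definition 2.1 covers (1), Douglas-Rachford splitting and primal-dual methods. It also covers their variants with constant momentum or relaxation, periodic stepsizes, or inner loops of fixed length. It excludes line searches and stopping tests.

We use three known facts.

**Fact 2.1** (DME function; see [16, 20]) *Let $f,g$ be real-valued and convex, and let $F_1=e_1f-e_1g$. Then $\nabla F_1=\operatorname{prox}_g-\operatorname{prox}_f$ is $1$-Lipschitz. If $\nabla F_1(s)=0$, then $\operatorname{prox}_f(s)$ is stationary. If $f-g$ is level-bounded, then so is $F_1$.*

**Fact 2.2** (Poles)

*(i) If the scalar function $c(\zeta I-M)^{-1}z$ has a pole with $|\zeta|>1$, then $\limsup_t|cM^tz|^{1/t}>1$.*

*(ii) Suppose rational functions converge uniformly on a circle to a rational function that has a pole inside the circle and none on it. Then they eventually have a pole inside the circle.*

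Item (i) follows from the expansion $\sum_tcM^tz\,\zeta^{-t-1}$. For (ii), multiply by a polynomial for which the contour integral of the limit is nonzero.

**Fact 2.3** (Remez inequality [6, Section 5.1]) *There is an absolute constant $c_0$ with the following property. Let $T$ be a real trigonometric polynomial of degree at most $t$. If $|T|\le1$ on $[-\pi,\pi]$ outside a set of measure at most $s\le\pi/2$, then $|T|\le e^{c_0ts}$ everywhere.*

## 3 Convergence Analysis for the Solvable Models

The methods in this section are essentially known.

Suppose first that $q=0$. Put $\phi(y):=\sum_if_i(y_i)$ for $y\in\mathbb R^{p\times n}$, and let $\tau:=1/(1+\|A\|^2)$. The iteration

$$x^{t+1}=x^t-\tau\big(\nabla h(x^t)+A^Ty^t\big),\qquad y^{t+1}=\operatorname{prox}_{\phi^*}\big(y^t+A(2x^{t+1}-x^t)\big)\tag{3}$$

is a fixed splitting. If $F$ is level-bounded, a primal-dual solution exists because all terms are real-valued. Then (3) converges to such a solution from every start [8, Theorem 3.1].

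Suppose next that $\operatorname{rank}A=p$. Complete $A$ to an invertible $k\times k$ matrix by adding rows, and let $W$ be its inverse. In the variable $u=W^{-1}x$, the nonsmooth convex part becomes the separable function $\Phi(u):=\sum_{i\le p}f_i(u_i)$. We can then apply the method of Banert and Boţ [2].

**Algorithm 1** (for $\operatorname{rank}A=p$) Let $\tau:=\|W\|^{-2}$. Given $u^t,y_1^t,\dots,y_q^t$, output $x^t=Wu^t$ and set

$$u^{t+1}=\operatorname{prox}_{\tau\Phi}\Big(u^t-\tau W^T\big(\nabla h(x^t)-\textstyle\sum_jy_j^t\big)\Big),\qquad y_j^{t+1}=\operatorname{prox}_{g_j^*}\big(y_j^t+Wu^{t+1}\big).$$

**Proposition 3.1** *If $F$ is level-bounded, then the iterates of Algorithm 1 are bounded and every cluster point of $\{x^t\}$ is stationary.*

*Proof* Let

$$H(u,y):=h(Wu)+\Phi(u)+\sum_j\big(g_j^*(y_j)-\langle Wu,y_j\rangle\big).$$

The Fenchel-Young inequality gives $H(u,y)\ge F(Wu)$, and $H(u^1,y^1)$ is finite. The first update is a proximal gradient step for $H(\cdot,y^t)$, and the second is a proximal step for $H(u^{t+1},\cdot)$. Hence, for $t\ge1$,

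$$H(u^{t+1},y^{t+1})\le H(u^t,y^t)-\tfrac1{2\tau}\|u^{t+1}-u^t\|^2-\tfrac12\|y^{t+1}-y^t\|^2 .$$

Since $F$ is level-bounded and bounded below, $\{u^t\}$ is bounded and the steps tend to zero. The optimality conditions of the two updates are

$$\tfrac1\tau(u^t-u^{t+1})-W^T\big(\nabla h(x^t)-\textstyle\sum_jy_j^t\big)\in\partial\Phi(u^{t+1}),\qquad y_j^{t+1}\in\partial g_j\big(x^{t+1}+y_j^t-y_j^{t+1}\big).$$

The second shows that $\{y^t\}$ is bounded, because $g_j$ is real-valued. Passing to the limit along a subsequence gives stationarity. □

## 4 The Rank Criterion for Fixed Splittings

We state the results first and then give their proofs.

**Theorem 4.1** (Rank criterion) *Some fixed splitting solves the model $(A,q)$ if and only if $q=0$ or $\operatorname{rank}A=p$.*

The necessity part uses only special instances. Let $q\ge1$, fix any $\rho>0$, and let $Q$ be the orthogonal projection of $\mathbb R^k$ onto $\ker a_1$. From now on in this section we take

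$$h(x)=\tfrac12\|Qx\|^2,\qquad g_1(x)=\tfrac\rho2\|a_1x\|^2,\qquad g_j=0\quad(j\ge2).\tag{4}$$

A *test instance* has the data (4) and $f_2=\dots=f_p=0$, where $f_1$ is locally polyhedral or quadratic and $f_1-\frac\rho2\|\cdot\|^2$ is level-bounded. Its objective is level-bounded. It is also locally the sum of a quadratic and a polyhedral function, so it has PLK exponent $1/2$ [13, Section 5].

For $\alpha\le\rho$, let $S_\alpha$ be the instance with $n=1$, the data (4), $f_1(y)=\frac{\rho-\alpha}2y^2$ and $f_2=\dots=f_p=0$. Its objective is

$$\tfrac12\|Qx\|^2-\tfrac\alpha2(a_1x)^2 .$$

For $\alpha<0$ this is a test instance. For $\alpha>0$ the origin is a strict saddle point, by which we mean that the Hessian has a negative eigenvalue.

**Theorem 4.2** (Global convergence forces repulsion) *Suppose a fixed splitting solves every test instance. Then, for every sufficiently small $\alpha>0$, there is a start from which its outputs on $S_\alpha$ satisfy $\limsup_t|a_1x^t|^{1/t}>1$.*

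**Theorem 4.3** (Divergence on a strongly convex problem) *Suppose $a_1\in\operatorname{span}\{a_2,\dots,a_p\}$, and suppose a fixed splitting solves every test instance. Then there is an instance with $n=2$, the data (4), convex quadratic forms $f_i$ and a strongly convex objective on which*

$$\limsup_{t\to\infty}\|x^t\|^{1/t}>1$$

*for every start outside a proper linear subspace.*

**Corollary 4.1**

*(i) For every $\rho>0$, no fixed splitting solves all level-bounded problems $\min f_1+f_2-\frac\rho2\|\cdot\|^2$ with PLK exponent $1/2$, even if its parameters depend on $\rho$.*

*(ii) Let $q\ge1$, and let the nonsmooth convex part be $\sum f_{ij}(x_i-x_j)$, summed over the edges of a graph. Some fixed splitting solves this model if and only if the graph is a forest.*

**Remark 4.1** For $\lambda\rho<1$, the proximal mapping of $\lambda(f_1-\frac\rho2\|\cdot\|^2)$ is a proximal mapping of $f_1$ at a rescaled argument. Thus Corollary 4.1(i) also applies to the sum of a $\rho$-weakly convex function and a convex function. Moreover, for the data (4), the exact $x$-update of ADMM is a scalar linear combination whenever it is well defined. Allowing such updates therefore does not affect Theorem 4.3.

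**Remark 4.2** Quadratic forms alone cannot prove Theorem 4.2. If $f$ and $g$ are quadratic forms, then $G:=\nabla F_1$ is symmetric with norm at most one. The iteration $s\mapsto s-G(G(s))$ then converges to a zero of $G$, whatever the signs of the eigenvalues of $\nabla^2F$. The proof must exclude all such uses of repeated evaluations.

We now prepare the proof of Theorem 4.2. Fix a splitting that solves every test instance. For the data (4) and $f_2=\dots=f_p=0$, all instructions other than the calls to $f_1$ are scalar linear combinations. Let these calls be $y_l=\operatorname{prox}_{\lambda_lf_1}(s_l)$ for $l=1,\dots,m$. Each is equivalent to the existence of a vector $v_l$ with

$$y_l=\frac{s_l-\lambda_lv_l}{1+\lambda_l\rho},\qquad \rho y_l+v_l\in\partial f_1(y_l).$$

We also put $y_0:=a_1x$, where $x$ is the output, and introduce a dummy vector $v_0$ that has no effect on the iteration. Substituting in the order of the instructions, we can write one iteration as

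$$z^{t+1}=Mz^t+Bv^t,\qquad y^t=Cz^t+Dv^t,\qquad \rho y_l^t+v_l^t\in\partial f_1(y_l^t)\quad(1\le l\le m).\tag{5}$$

The rows of $y^t$ and $v^t$ are indexed by $0,\dots,m$. The matrices $M,B,C,D$ do not depend on $f_1$ or $n$, and column $0$ of $B$ and of $D$ vanishes. Conversely, induction on $l$ shows that every solution of (5) is a run of the splitting.

Let $b_l$ be the columns of $B$, let $c_l$ be the rows of $C$, and put $E:=\ker(I-M)$. Partition $\{0,\dots,m\}$ into classes by declaring $l$ and $l'$ equivalent when $c_l=c_{l'}$ on $E$. For a class $J$, let $c_J$ be this common functional on $E$. Finally, put

$$\varepsilon:=\frac{\rho}{4(m+1)^2}.$$

The first lemma excludes runs in which every class moves almost orthogonally to the gradient that it sees.

**Lemma 4.1** *Let $\hat z,\beta\in\mathbb R^{d\times N}$ and $v\in\mathbb R^{(m+1)\times N}$. Suppose that the columns of $\beta$ lie in $E$ and that the rows of $v$ take a constant value $v_J$ on each class $J$. Put $w_J:=c_J\beta$. If*

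$$M\hat z+Bv=\hat z+\beta\qquad\text{and}\qquad|\langle v_J,w_J\rangle|\le\varepsilon\|w_J\|^2\quad\text{for all }J,$$

*then $\beta=0$ and $v_0=0$.*

*Proof* Choose $\eta\in E$ such that the numbers $c_J\eta$ are pairwise distinct. For a large $R>0$, to be fixed below, define in dimension $n=N+1$

$$z^t:=(\hat z+t\beta,\ R\eta),\qquad v^t:=(v,\ 0).$$

These satisfy the linear equations in (5), with

$$y_l^t=(\xi_l+tw_J,\ Rc_J\eta)\qquad(l\in J),$$

where $\xi_l$ is row $l$ of $C\hat z+Dv$. Let $Y_J$ be the set of these points for $l\in J$ and $t\ge0$. The sets $Y_J$ are disjoint, and their union $Y$ has finitely many points in each bounded set. For $y\in Y_J$ put $v(y):=(v_J,0)$. We construct a test instance with $\nabla f_1(y)=\rho y+v(y)$ for all $y\in Y$.

*Step 1: Function values.* Choose $\delta>0$ with $\delta<\varepsilon\|w_J\|$ whenever $w_J\ne0$. Let $y=(\xi,Rc_J\eta)\in Y_J$. If $w_J=0$, put $\psi(y):=\langle v_J,\xi\rangle$.

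If $w_J\neq0$, the numbers $\omega(y):=\langle\xi,w_J\rangle/\|w_J\|^2$ lie in at most $m+1$ cosets of $\mathbb Z$. Hence some open interval of length $1/(m+1)$ avoids these cosets, as do its integer translates. Let $\omega_J$ be its midpoint, and put

$$\psi(y):=\langle v_J,\xi\rangle+\chi_J\lfloor\omega(y)-\omega_J\rfloor,\qquad\chi_J:=\delta\|w_J\|-\langle v_J,w_J\rangle .$$

Note that $|\chi_J|<2\varepsilon\|w_J\|^2$.

In both cases $\psi(y_l^t)=\psi(y_l^0)+t\delta\|w_J\|$. So there is a constant $C_1$, independent of $R$, with

$$\big|\psi(y)-\delta\|\xi\|\big|\le C_1\qquad(y\in Y).\tag{6}$$

*Step 2: Interpolation inequalities.* We claim that, for large $R$ and all distinct $y,y'\in Y$,

$$\psi(y')-\psi(y)-\langle v(y),y'-y\rangle+\tfrac\rho2\|y'-y\|^2>0.\tag{7}$$

Suppose first that $y,y'\in Y_J$. If $w_J=0$, or if the two floors coincide, the first three terms sum to zero and (7) holds. Otherwise the floors differ by an integer $j\ge1$. Then $j$ disjoint translates of the chosen interval lie between $\omega(y)$ and $\omega(y')$, so $\|y'-y\|\ge j\|w_J\|/(m+1)$. Therefore

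$$\tfrac\rho2\|y'-y\|^2\ge2\varepsilon j^2\|w_J\|^2>j|\chi_J|,$$

which gives (7).

Suppose next that $y\in Y_J$ and $y'\in Y_{J'}$ with $J\ne J'$. By (6), the left side of (7) is at least

$$-2C_1-(\delta+\|v_J\|)\|\xi'-\xi\|+\tfrac\rho2\|\xi'-\xi\|^2+\tfrac\rho2R^2(c_J\eta-c_{J'}\eta)^2 .$$

The sum of the first three terms is bounded below independently of $y$, $y'$ and $R$. Hence (7) holds for large $R$, which we now fix.

*Step 3: The instance.* For $y\in Y$, the function

$$\ell_y(u):=\tfrac\rho2\|u\|^2-\tfrac\rho2\|u-y\|^2+\psi(y)+\langle v(y),u-y\rangle$$

is affine, with gradient $\rho y+v(y)$. Let $\pi$ be the piecewise linear interpolant of $\frac\rho2r^2$ at the integers, and put

$$P(u):=\sum_{i=1}^{N+1}\Big(\pi(u_i)+\frac{\delta}{N+1}|u_i|\Big).$$

The difference $\pi(r)-\frac\rho2r^2$ lies in $[0,\rho/8]$. By (6), there is therefore a constant $C_2$ with $P(y)-C_2<\ell_y(y)$ for all $y\in Y$. Define

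$$f_1:=\max\Big\{P-C_2,\ \sup_{y\in Y}\ell_y\Big\}.$$

By (6), $\ell_y\to-\infty$ uniformly on bounded sets as $\|y\|\to\infty$. So $f_1$ is real-valued, convex and locally polyhedral. Moreover,

$$f_1(u)-\tfrac\rho2\|u\|^2\ge\tfrac\delta{N+1}\|u\|_1-C_2,$$

so $f_1$ defines a test instance. By (7) and the choice of $C_2$, we have $f_1=\ell_y$ near each $y\in Y$. Thus $\nabla f_1(y)=\rho y+v(y)$, and $\{z^t\}$ is a run of the splitting on this instance.

*Step 4: Conclusion.* The run is bounded, so $\beta=0$. Hence $a_1x^t=y_0^0$ for all $t$. A stationary cluster point $\bar x$ then satisfies $a_1\bar x=y_0^0$ and

$$Q\bar x+a_1^T\big(\nabla f_1(y_0^0)-\rho y_0^0\big)=0.$$

Multiplying by $a_1$ and using $a_1Q=0$ gives $v(y_0^0)=0$, that is, $v_0=0$. □

The second lemma turns this restriction into spectral information. Let $\Gamma$ be a real $r\times r$ matrix. Call $v\in\mathbb R^{r\times N}$ *balanced* if its rows satisfy

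$$|\langle v_j,(\Gamma v)_j\rangle|\le\varepsilon\|(\Gamma v)_j\|^2\qquad(j=1,\dots,r).$$

**Lemma 4.2** *Suppose that, for every $N$, every balanced $v\in\mathbb R^{r\times N}$ has $v_1=0$. Then the rational function $\big((\mu I-\Gamma)^{-1}\big)_{11}$ has a pole off the imaginary axis.*

*Proof* Consider the directed graph of the nonzero entries of $\Gamma$. The entries $(\Gamma^j)_{11}$, and hence the function in the statement, depend only on the principal submatrix indexed by the strongly connected component of $1$. A balanced family for this submatrix, extended by zero rows, is balanced for $\Gamma$. We may thus assume that the graph is strongly connected. Then $\Gamma$ has no zero row. For $r\ge2$ this follows from connectivity, and for $r=1$ the equality $\Gamma=0$ would make $v=1$ balanced.

As $N$ and $v$ vary, the vectors

$$\big(\varepsilon\|(\Gamma v)_j\|^2\mp\langle v_j,(\Gamma v)_j\rangle\big)_{j,\pm}\in\mathbb R^{2r}$$

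form a convex cone, since placing two matrices side by side adds the corresponding vectors. This cone misses the open positive orthant. Otherwise a small perturbation of $v$ would give a balanced family with $v_1\ne0$. By separation, there are numbers $d_j^\pm\ge0$, not all zero, such that $\Delta:=\operatorname{diag}(d_j^+-d_j^-)$ satisfies

$$\langle\Delta v,\Gamma v\rangle\ge\varepsilon\sum_j(d_j^++d_j^-)(\Gamma v)_j^2\qquad(v\in\mathbb R^r).$$

Since $\Gamma$ has no zero row, $\Delta\ne0$. The matrix $\Delta\Gamma+\Gamma^T\Delta$ is positive semidefinite. If $\Delta_{jj}=0$, its $j$th diagonal entry vanishes, and so does its $j$th column. This means that $\Gamma_{ij}=0$ whenever $\Delta_{ii}\ne0$ and $\Delta_{jj}=0$. By strong connectivity, $\Delta$ is invertible. Consequently, for some $c>0$,

$$\langle\Delta v,\Gamma v\rangle\ge c\|\Gamma v\|^2\qquad(v\in\mathbb R^r).\tag{8}$$

We draw three consequences.

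(a) Let $v$ be a complex eigenvector with a purely imaginary eigenvalue. Adding (8) for its real and imaginary parts gives $0\ge c\|\Gamma v\|^2$. So zero is the only possible eigenvalue on the imaginary axis.

(b) Let $u\in\ker\Gamma$. Replacing $v$ by $v+su$ in (8), with $s\in\mathbb R$ arbitrary, gives $\langle\Delta u,\Gamma v\rangle=0$. Comparing dimensions, we get $\operatorname{ran}\Gamma=(\Delta\ker\Gamma)^\perp$. Every $u\in\ker\Gamma$ is balanced, so $u_1=0$. Hence the first unit vector $e_1$ lies in $\operatorname{ran}\Gamma$.

(c) Suppose $\Gamma^3v=0$, and put $u:=\Gamma^2v\in\ker\Gamma$. By (b) and (8),

$$0=\langle\Delta u,\Gamma v\rangle=\langle\Delta\Gamma v,\Gamma^2v\rangle\ge c\|u\|^2 .$$

So the generalized null space of $\Gamma$ is $\ker\Gamma^2$.

By (b) and (c), the spectral component $u$ of $e_1$ in the generalized null space lies in $\ker\Gamma$. Its contribution to $e_1^T(\mu I-\Gamma)^{-1}e_1$ is $u_1/\mu=0$, so this function has no pole at zero. It behaves like $1/\mu$ at infinity and therefore has a pole somewhere. By (a), that pole is off the imaginary axis. □

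**Proof of Theorem 4.2** Lemma 4.1 with $v=0$ shows that $E\cap\operatorname{ran}(I-M)=\{0\}$. Hence $\mathbb R^d=E\oplus E'$ with $E':=\operatorname{ran}(I-M)$, and $I-M$ is invertible on $E'$. Let $\Pi$ be the projection onto $E$ along $E'$, and put

$$\beta_J:=\Pi\sum_{l\in J}b_l,\qquad\Gamma_{JJ'}:=c_J\beta_{J'},\qquad\Lambda:=\Pi BC|_E=\sum_J\beta_Jc_J .$$

Number the classes so that the first one, $J_1$, contains the index $0$.

Let $(v_J)$ be balanced for $\Gamma$, and put $v_l:=v_J$ for $l\in J$. Set $\beta:=\Pi Bv$ and solve $(I-M)\hat z=Bv-\beta$. Then $M\hat z+Bv=\hat z+\beta$ and $c_J\beta=\sum_{J'}\Gamma_{JJ'}v_{J'}$. Lemma 4.1 gives $v_{J_1}=0$. Thus Lemma 4.2 applies, and the function

$$c_{J_1}(\mu I-\Lambda)^{-1}\beta_{J_1}=\big(\Gamma(\mu I-\Gamma)^{-1}\big)_{11}=\mu\big((\mu I-\Gamma)^{-1}\big)_{11}-1\tag{9}$$

has a pole $\gamma$ with $\operatorname{Re}\gamma\ne0$.

Now run the splitting on $S_{-\sigma}$, where $\sigma\neq0$ is small. Then $v_l=\sigma y_l$ in (5). So $z^{t+1}=M_\sigma z^t$ and $a_1x^t=c_\sigma z^t$, where

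$$M_\sigma=M+\sigma B(I-\sigma D)^{-1}C$$

and the row $c_\sigma$ tends to row $0$ of $C$ as $\sigma\to0$. Put

$$\Theta_\sigma(\zeta):=c_\sigma(\zeta I-M_\sigma)^{-1}\beta_{J_1}.$$

With respect to $E\oplus E'$, and for bounded $\mu$, we have

$$(1+\sigma\mu)I-M_\sigma=\begin{pmatrix}\sigma(\mu I-\Lambda)+O(\sigma^2)&O(\sigma)\\O(\sigma)&(I-M)|_{E'}+O(\sigma)\end{pmatrix}.$$

Take a small circle around $\gamma$ that avoids the spectrum of $\Lambda$ and whose closed disc misses the imaginary axis. By the Schur complement formula, $\sigma\Theta_\sigma(1+\sigma\mu)$ converges to (9) uniformly on this circle as $\sigma\to0$. By Fact 2.2(ii), for all small $\sigma\ne0$, the function $\Theta_\sigma$ has a pole $1+\sigma\mu_\sigma$ with $\mu_\sigma$ in the disc.

This pole has modulus greater than one when $\sigma$ has the sign of $\operatorname{Re}\gamma$. For $\sigma>0$ that is impossible by Fact 2.2(i), because $S_{-\sigma}$ is a test instance and its runs are bounded. Hence $\operatorname{Re}\gamma<0$, and

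$$\Theta_{-\alpha}\text{ has a pole outside the closed unit disc for all small }\alpha>0.\tag{10}$$

Fact 2.2(i), applied with the start $\beta_{J_1}$, completes the proof. □

**Proof of Theorem 4.3** Write $a_1=\sum_{i\ge2}\nu_ia_i$ and put $\kappa:=4\max\{2,\|\nu\|^2\}$. For $y=(y^{(1)},y^{(2)})\in\mathbb R^2$ and an angle $\theta$, let

$$\xi:=y^{(1)}\cos\theta-y^{(2)}\sin\theta,\qquad\eta:=y^{(1)}\sin\theta+y^{(2)}\cos\theta .$$

For $0<\alpha\le\rho$ and $L\ge2\rho$, consider the instance with $n=2$, the data (4) and

$$f_1(y)=\frac{\rho-\alpha}2\xi^2+\frac L2\eta^2,\qquad f_i(y)=\frac L2\big(y^{(2)}\big)^2\quad(i\ge2).\tag{11}$$

We first find when its objective is strongly convex. Let $y=a_1x$. The Cauchy-Schwarz inequality gives $2\sum_{i\ge2}f_i(a_ix)\ge L(y^{(2)})^2/\|\nu\|^2$. Also,

$$\xi^2\sin^2\theta=\big(\eta\cos\theta-y^{(2)}\big)^2\le2\eta^2+2\big(y^{(2)}\big)^2 .$$

Therefore

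$$\begin{aligned}2F(x)&\ge\|Qx\|^2-\alpha\xi^2+\frac{4L}\kappa\Big(\eta^2+\big(y^{(2)}\big)^2\Big)\\&\ge\|Qx\|^2+\Big(\frac{L\sin^2\theta}\kappa-\alpha\Big)\xi^2+\frac{2L}\kappa\eta^2 .\end{aligned}$$

So the quadratic form $F$ is strongly convex whenever

$$L\sin^2\theta>\kappa\alpha.\tag{12}$$

Now fix $\alpha$ as in (10). On the instance (11), the splitting is a linear iteration. The mapping $\operatorname{prox}_{\lambda f_1}$ multiplies $\xi$ by $(1+\lambda(\rho-\alpha))^{-1}$ and $\eta$ by $(1+\lambda L)^{-1}$. For $i\ge2$, the mapping $\operatorname{prox}_{\lambda f_i}$ fixes $y^{(1)}$ and multiplies $y^{(2)}$ by $(1+\lambda L)^{-1}$. Hence the iteration and output matrices extend continuously to $(\theta,1/L)=(0,0)$.

At that point the two coordinates decouple, and the first evolves exactly as on $S_\alpha$. For the start $(\beta_{J_1},0)$, the generating function of the first coordinate of $a_1x^t$ is then $\Theta_{-\alpha}$. Surround the pole in (10) by a small circle that avoids the spectrum of the limiting iteration matrix and whose disc lies outside the closed unit disc. By Fact 2.2, we get $\limsup_t\|x^t\|^{1/t}>1$ from this start for all sufficiently small $|\theta|$ and $1/L$.

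Choose such a $\theta\ne0$, and then choose $L$ so large that (12) also holds. The starts with $\limsup_t\|x^t\|^{1/t}\le1$ form a linear subspace, and we have just shown that it is proper. □

**Proof of Theorem 4.1 and Corollary 4.1** Sufficiency was shown in Section 3. Suppose $q\ge1$ and $\operatorname{rank}A<p$. After renumbering, $a_1$ lies in the span of the other rows. A fixed splitting either fails on a test instance or fails on the instance of Theorem 4.3. Both are level-bounded and have PLK exponent $1/2$. This proves Theorem 4.1.

For $A=(1,1)^T$, the data (4) reduce to $h=0$ and $g=\frac\rho2\|\cdot\|^2$, which gives Corollary 4.1(i). Part (ii) follows because the rows of the oriented edge-vertex incidence matrix of a graph are independent exactly when the graph has no cycle. □

## 5 The Price of Varying the Parameters

A *scheduled method* is an infinite list of the instructions of Definition 2.1, applied to finitely many starting vectors. Its scalars are prescribed in advance, but the list need not be periodic and the memory may grow. We show that such methods escape Theorem 4.1, and we identify what they lose. Throughout this section, $q\ge1$.

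### 5.1 A Schedule That Works for Every Matrix

The following double-loop construction is not meant to be practical. It shows that the restriction to fixed parameters in Theorem 4.1 is needed.

**Proposition 5.1** *For every model there is a scheduled method whose outputs, from every start and on every level-bounded instance, are bounded and have only stationary cluster points.*

*Proof* Each of $f$ and $g$ has the form $\phi\circ K$, where $K$ is a scalar matrix and $\phi$ is a separable sum of the given functions. We have $\operatorname{prox}_{\phi\circ K}(s)=s-K^Ty^*$, where $y^*$ minimizes

$$\mathcal D_s(y):=\phi^*(y)+\tfrac12\|s-K^Ty\|^2 .$$

Take $N$ proximal gradient steps on $\mathcal D_s$ from $0$, with stepsize $\|K\|^{-2}$. By [5, Theorem 10.21],

$$\|K^T(y^N-y^*)\|^2\le2\big(\mathcal D_s(y^N)-\mathcal D_s(y^*)\big)\le\|K\|^2\|y^*\|^2/N .$$

Since $\phi$ is real-valued, $\phi^*(y)\ge\|y\|-\max_{\|u\|\le1}\phi(u)$. Comparing $y^*$ with a fixed point of $\operatorname{dom}\phi^*$ gives $\|y^*\|\le C(1+\|s\|)^2$. Here and below, $C$ denotes constants that depend on the instance and the start.

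Run (1) with $\lambda=\tau=1$, approximating both proximal mappings in this way with $N_t:=2^{3^t}$ steps. Output the approximation of $\operatorname{prox}_f(s^t)$. Then $s^{t+1}=s^t-\nabla F_1(s^t)+e^t$. Both $\|e^t\|$ and the error in the output are at most $C(1+\|s^t\|)^2N_t^{-1/2}$.

It follows that $1+\|s^{t+1}\|\le C(1+\|s^t\|)^2$, and hence $1+\|s^t\|\le C^{2^t}$. The errors are therefore summable. By Fact 2.1,

$$F_1(s^{t+1})\le F_1(s^t)-\tfrac12\|\nabla F_1(s^t)\|^2+\tfrac12\|e^t\|^2 .$$

Since $F_1$ is level-bounded, $\{s^t\}$ is bounded and $\nabla F_1(s^t)\to0$. The conclusion follows from Fact 2.1. □

### 5.2 A Bound on the Rate of Escape from Saddle Points

When $\operatorname{rank}A=p$, Theorem 4.2 shows that Algorithm 1 leaves the saddle of $S_\alpha$ exponentially fast from a suitable start, for small $\alpha>0$. For dependent rows, no schedule that stays bounded on all strongly convex quadratic instances can do this. In the next theorem, the method may also evaluate the gradients of all terms.

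**Theorem 5.1** *Let $a_1\in\operatorname{span}\{a_2,\dots,a_p\}$, let $\kappa$ be as in (12), and let $L\ge36\kappa\rho$. Consider a scheduled method whose output $x^t$ is computed with at most $t$ calls to $f_1$. Suppose that $\{x^t\}$ is bounded, from every start, on every instance that has $n=2$, the data (4), convex quadratic forms $f_i$ with $L$-Lipschitz gradients, and a strongly convex objective. Then, for $0<\alpha\le\rho$, its outputs on $S_\alpha$ satisfy*

$$\limsup_{t\to\infty}|a_1x^t|^{1/t}\le\exp\Big(3\pi c_0\sqrt{\kappa\alpha/L}\Big)$$

*from every start. In particular, if the hypothesis holds for all $L$, this upper limit is at most $1$.*

*Proof* Put the given start in the first coordinate and zero in the second, and run the method on (11). Only the calls to $f_1$ depend on $\theta$. Each is multiplication by a matrix whose entries are trigonometric polynomials of degree at most one in $\varphi:=2\theta$. Hence the first coordinate of $a_1x^t$ is a trigonometric polynomial $T_t(\varphi)$ of degree at most $t$. Its value $T_t(0)$ is the corresponding quantity on $S_\alpha$.

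Condition (12) fails only on a subset of $\varphi\in[-\pi,\pi]$ of measure at most $2\pi\sqrt{\kappa\alpha/L}$. Outside this subset, $\sup_t|T_t(\varphi)|$ is finite by hypothesis. The closed sets $\{\varphi:\sup_t|T_t(\varphi)|\le R\}$ increase with $R$. So, for some $R$, the complement of this set has measure at most

$$s:=3\pi\sqrt{\kappa\alpha/L}\le\pi/2 .$$

Fact 2.3 gives $|T_t(0)|\le Re^{c_0ts}$ for all $t$. □

**Remark 5.1** For fixed $A$ and $L\ge1$, the order $\sqrt{\alpha/L}$ cannot be improved. Put $L':=1+L\|A\|^2$ and consider the Chebyshev recursion

$$x^1=x^0-\nabla F(x^0)/L',\qquad x^{t+1}=2\big(x^t-\nabla F(x^t)/L'\big)-x^{t-1}.$$

It is bounded on all the instances in Theorem 5.1, since there $0\prec\nabla^2F\preceq L'I$. On $S_\alpha$ it gives

$$a_1x^t=\cosh\Big(t\operatorname{arcosh}\big(1+\alpha\|a_1\|^2/L'\big)\Big)\,a_1x^0,$$

whose exponential rate is of order $\sqrt{\alpha/L}$.

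## 6 Conclusions

We have determined which models (2) admit a method that, like gradient descent on the DME function, works with fixed scalar parameters on all level-bounded instances and from every start. Such a method exists exactly when there is no concave term or the nonsmooth convex terms are coupled by a matrix of full row rank. The obstruction is not a bad PLK exponent, nor a shortage of memory or evaluations. Global convergence forces a fixed splitting to be repelled from certain saddle points, and a linear dependence among the rows of $A$ lets a strongly convex problem imitate such a saddle.

Our theorems do not cover parameters that adapt to the run, or classes of instances with prescribed Lipschitz constants for the nonsmooth terms. Finding the exact boundary in those settings remains open.
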